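# Optimal oracle inequality and exact minimax risk for the hazard rate under multiplicative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the hazard rate $h$ of a lifetime $X$ on a compact interval from $n$ copies of $Y=XU$, where $U$ is uniform on $[0,1]$ and independent of $X$. The oracle inequality of Chagny, Comte and Roche for this problem has an unspecified leading constant and an uncontrolled boundary term. We build a data-driven estimator for which the boundary term disappears, and for which the squared bias of a model of dimension $D$ is multiplied only by $1+(1+\ln D)/D$. The bound holds for every $n\ge2$ and every square integrable hazard rate. We prove that no estimator can improve the order $\ln D/D$ while keeping a variance term of order $D^3/n$. Applied to a second collection of models, the procedure attains the exact asymptotic minimax risk on Sobolev balls, which we compute. It requires neither boundary conditions nor knowledge of the ball.

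**Keywords.** Aggregation. Hazard rate. Multiplicative censoring. Oracle inequality. Pinsker constant.

**AMS Subject Classification.** 62G05; 62N01; 62C20.

## 1. Introduction

Let $X$ be a nonnegative random variable with density $f_X$ and survival function $\bar F_X$. We want to recover its hazard rate
$$h=f_X/\bar F_X$$
on an interval $A=[0,\mathbf a]$, when the data are the i.i.d. variables
$$Y_i=X_iU_i,\qquad i=1,\dots,n. \tag{1}$$
Here $X_i$ has the law of $X$, and $U_i$ is uniform on $[0,1]$ and independent of $X_i$. Neither factor is observed.

Model (1) goes back to Vardi (1989), and most work on it concerns the density or the survival function. Series and kernel estimators were studied by Andersen and Hansen (2001), Brunel et al. (2016) and Belomestny et al. (2016). The Mellin transform has since been used for general multiplicative errors, for pointwise risk (Belomestny and Goldenshluger, 2020) and for integrated risk (Brenner Miguel et al., 2021; Brenner Miguel and Phandoidaen, 2022). Unknown error laws are treated by Brenner Miguel et al. (2024) and Johannes and Siebel (2026). In all these papers the target is linear in the law of $X$. Exact minimax constants in the sense of Pinsker (1980) are known for hazard rates with direct or right-censored data (Efromovich, 2016, 2024), and for distribution estimation with current status data (Efromovich, 2021).

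For the hazard rate in model (1), the best result we know is Theorem 4.1 of Chagny et al. (2016). Given nested spaces $S_m$ of dimension $D_m$, with $h_m$ the projection of $h$ on $S_m$, their penalised estimator satisfies
$$\mathbb E\|\widehat h_{\widehat m}-h\|^2\le C_1\min_{m\le N_n,\ D_m\ge\ln n}\Big\{\|h-h_m\|^2+\frac{D_m^3}{n}\Big\}+C_2\,\mathbb E\Big[(D_{\widehat m}\vee D_m)\big(\widehat f_Y(\mathbf a)-f_Y(\mathbf a)\big)^2\Big]+\frac{C_3}n, \tag{2}$$
where $\widehat f_Y$ is a kernel estimator of the density of $Y$. They assume that $f_X$ is bounded on $A$, $\bar F_Y(\mathbf a)>0$, $f_Y\in\mathbb L^2(A)$, $\mathbb E[Y^2]<\infty$, and that $n$ exceeds a threshold depending on $h$. The second term of (2) involves the selected dimension and is not bounded there. Their rate $n^{-2\beta/(2\beta+3)}$ is proved for a dimension chosen from the smoothness $\beta$, and for $h$ smooth beyond $\mathbf a$.

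We obtain three results.

1. For every collection of models allowed in (2), and assuming only that $h\in\mathbb L^2(A)$, a new estimator satisfies, for all $n\ge 2$,
$$\mathbb E\|\widehat h-h\|^2\le\inf_{m\ge1}\Big\{\Big(1+\frac{1+\ln D_m}{D_m}\Big)\|h-h_m\|^2+C\frac{D_m^3}{n}\Big\}. \tag{3}$$
2. For trigonometric and spline models, no estimator satisfies (3) with a factor $1+o(\ln D_m/D_m)$. In particular, leading constant one is impossible.
3. We compute the exact asymptotic minimax risk on Sobolev balls of integer order, and attain it adaptively.

Section 2 defines one estimator per model, and Section 3 bounds its risk. Section 4 combines these estimators and states the main results. All proofs are in Section 5.

## 2. Estimation procedure

### 2.1. Notations

Dividing the data by $\mathbf a$ turns $h$ into $\mathbf a h(\mathbf a\,\cdot)$, so we take $A=[0,1]$. The norm and scalar product of $\mathbb L^2(A)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\infty$ is the supremum norm on $A$. We write $\bar F=\bar F_X$ and $H=-\ln\bar F$.

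Let $\mathcal P(R)$ be the set of absolutely continuous laws of $X$ with $\bar F(1)>0$ and $\|h\|\le R$. For these laws, $\bar F\ge e^{-R}$ on $A$. No estimator below uses $R$.

We use the two orthonormal bases
$$\varphi_j(x)=\sqrt2\cos(\omega_jx),\qquad \psi_j(x)=\sqrt2\sin(\omega_jx),\qquad \omega_j=(j-\tfrac12)\pi,\quad j\ge1 .$$

The models form a finite or infinite sequence $(S_m)_{m\ge1}$ of *affine* subspaces of $\mathbb L^2(A)$, and $h_m$ is the orthogonal projection of $h$ on $S_m$. Let $V_{lm}$ be the linear span of $\{s-t:s\in S_l,\ t\in S_m\}$. We fix nondecreasing sequences $(D_m)$, $(\Lambda_m)$ and a nonincreasing sequence $(\varepsilon_m)$ with the following properties.

**(M1)** $\max(1,\dim S_m)\le D_m$, $\ \max(3,m,D_m)\le\Lambda_m$, and $\Lambda_m^{-1}\le\varepsilon_m\le1$.

**(M2)** Every $w\in V_{lm}$ is absolutely continuous, with $\|w'\|\le\Lambda_{l\vee m}\|w\|$.

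Set
$$M_m=\Big\lceil\frac{16\Lambda_m}{\varepsilon_m}\Big\rceil,\qquad v_m=\Lambda_m^2\Big(D_m+\frac{\ln\Lambda_m}{\varepsilon_m}\Big),\qquad \mathcal M_n=\{m:v_m\le n\}.$$
The set $\mathcal M_n$ is finite. The main example is the following.

**(N)** The $S_m$ are nested linear spaces of absolutely continuous functions, with strictly increasing dimensions $D_m\ge1$. For some $\Phi\ge3$, $\|t'\|\le\Phi D_m\|t\|$ for all $m$ and $t\in S_m$.

Under (N) we take $\Lambda_m=\Phi D_m$ and $\varepsilon_m=(1+\ln D_m)/D_m$. Then (M1) and (M2) hold, and
$$v_m\le\Phi^2(1+\ln\Phi)D_m^3. \tag{4}$$
Once repeated spaces are removed, the first three of the five model assumptions of Chagny et al. (2016) imply (N), with $\Phi=3\vee(\Phi_2/\sqrt{\mathfrak d_1})$ in their notation. This covers the trigonometric polynomials [T] and the dyadic splines [BS] of a fixed order $k\ge2$.

### 2.2. Definition of the contrasts

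As in Brunel et al. (2016) and Chagny et al. (2016), we start from the identities
$$f_Y(y)=\int_y^\infty\frac{f_X(x)}x\,dx=\frac{\bar F(y)}y-\int_y^\infty\frac{\bar F(x)}{x^2}\,dx,\qquad \bar F(y)=\bar F_Y(y)+yf_Y(y). \tag{5}$$
For a bounded function $u$ on $A$, put $\mathcal Tu(y)=\int_0^{y\wedge1}u+yu(y)\mathbf 1_{y\le1}$. By (5), $yf_Y(y)\le1$, and
$$\mathbb E[\mathcal Tu(Y)]=\langle u,\bar F\rangle,\qquad \mathbb E[\mathcal Tu(Y)^2]\le4\|u\|^2,\qquad|\mathcal Tu|\le2\|u\|_\infty. \tag{6}$$

Split the sample into two parts, of sizes $n_0=\lfloor n/2\rfloor$ and $n_1=n-n_0$. Cut $A$ into $J=\lceil n_0^{2/5}\rceil$ equal intervals. On each such interval $I$, define a pilot estimator of $\bar F$ by
$$\widetilde F=(\widehat s_I\vee n_0^{-1})\wedge1,\qquad \widehat s_I=\frac J{n_0}\sum_{i\le n_0}\mathcal T\mathbf 1_I(Y_i).$$
Let $\widetilde F_0=\min_A\widetilde F$.

Since $H(0)=\varphi_j(1)=0$, the coefficient $\theta_j=\langle h,\varphi_j\rangle$ equals $\omega_j\langle H,\psi_j\rangle$, with no boundary term. The classical one-step linearisation of the logarithm around the pilot gives the estimator
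$$\widehat\theta_j=\omega_j\Big\{\langle1-\ln\widetilde F,\psi_j\rangle-\frac1{n_1}\sum_{i>n_0}\mathcal T(\psi_j/\widetilde F)(Y_i)\Big\}. \tag{7}$$
Each model has its own contrast,
$$\gamma_m(t)=\sum_{j\le M_m}\big(\langle t,\varphi_j\rangle-\widehat\theta_j\big)^2 .$$

### 2.3. Definition of the estimators

For $m\in\mathcal M_n$, let $\widehat h_m$ minimise $\gamma_m$ over $S_m$. By Lemma 5.1 below, this least squares problem always has a unique solution. The functions of $S_m$ need not vanish at $1$: the $\varphi_j$ serve only as test functions.

## 3. Upper bound on the risk for a fixed model

**Proposition 3.1.** *Assume (M1) and (M2). For every law in $\mathcal P(R)$ and every $m\in\mathcal M_n$,*
$$\mathbb E\|\widehat h_m-h\|^2\le(1+\varepsilon_m)\|h-h_m\|^2+C\frac{v_m}n,$$
*where $C$ depends only on $R$.*

The parameter $\varepsilon_m$ sets a compromise at the endpoint. A contrast with more frequencies sees the functions of $S_m$ more accurately near $1$, but it is noisier. Under (N), we have taken $\varepsilon_m$ of the smallest order for which $v_m$ remains of order $D_m^3$.

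## 4. Model aggregation

### 4.1. Oracle inequality

Contrasts with different indices are not comparable. We therefore compare two estimators through the contrast of the larger index. For $l,m\in\mathcal M_n$, let
$$\Delta_{lm}=\gamma_{l\vee m}(\widehat h_l)-\gamma_{l\vee m}(\widehat h_m),\qquad \mathrm{pen}(m)=\frac{\kappa\,v_m}{n\widetilde F_0^2}.$$
For a probability vector $\mu$ on $\mathcal M_n$, put $\widehat h_\mu=\sum_l\mu_l\widehat h_l$ and
$$\Gamma(\mu,m)=\sum_l\mu_l\Big\{\Delta_{lm}+\mathrm{pen}(l)-\mathrm{pen}(m)+\tfrac12\|\widehat h_l-\widehat h_m\|^2-\|\widehat h_l-\widehat h_\mu\|^2\Big\}.$$
The final estimator is
$$\widehat h=\widehat h_{\widehat\mu},\qquad\widehat\mu\in\arg\min_\mu\max_{m\in\mathcal M_n}\Gamma(\mu,m), \tag{8}$$
with $\widehat h=0$ if $\mathcal M_n$ is empty. Since $\Gamma(\mu,m)$ is the sum of $\|\widehat h_\mu\|^2$ and a linear function of $\mu$, (8) is a convex quadratic program.

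The quadratic terms are borrowed from $Q$-aggregation (Dai et al., 2012). Estimation by pairwise comparisons is developed in Birgé (2006) and Juditsky and Nemirovski (2021). Mixed strategies are used to resolve nontransitive comparisons in, for instance, Dudík et al. (2015).

**Theorem 4.1.** *Assume (M1) and (M2). There is a numerical constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$, every $n\ge2$ and every law in $\mathcal P(R)$,*
$$\mathbb E\|\widehat h-h\|^2\le\inf_{m\in\mathcal M_n}\Big\{(1+\varepsilon_m)\|h-h_m\|^2+C\frac{v_m}n\Big\}, \tag{9}$$
*where $C$ depends only on $R$ and $\kappa$. Under (N), inequality (3) holds, with the infimum over the whole collection and a constant depending only on $R$, $\kappa$ and $\Phi$.*

From now on $\kappa\ge\kappa_0$ is fixed. Taking $D_m$ of order $n^{1/(2\beta+3)}$ in (3) gives the following.

**Corollary 4.1.** *Assume (N), with an infinite collection such that $\sup_mD_{m+1}/D_m<\infty$. For all $\beta,L,R>0$, the risk of $\widehat h$ is $O(n^{-2\beta/(2\beta+3)})$, uniformly over the laws in $\mathcal P(R)$ such that $\|h-h_m\|\le LD_m^{-\beta}$ for all $m$.*

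For [BS], this applies to Hölder balls and to balls of the Besov space $B^\beta_{2,\infty}(A)$ with $0<\beta<k$ (DeVore and Lorentz, 1993). No regularity is needed outside $A$. If $h$ belongs to one of the models, (3) gives the rate $1/n$.

### 4.2. Optimality of the leading factor

In Gaussian inverse problems, leading constant one can be reached when the scalar product of the target with each dictionary element has an unbiased estimator of finite variance (Abramovich et al., 2018). The situation here is different when the models are free at the endpoint, in the following sense.

**(B)** The collection is infinite and $S_1$ contains the constants. For some $c_0>0$, each $S_m$ contains a function $t_m$ with $\|t_m\|=1$ and $t_m(1)\ge c_0\sqrt{D_m}$.

For [T], take the normalised Dirichlet kernel. For [BS], normalise $(x-1+2^{-m})_+^{k-1}$, which gives $t_m(1)^2=(2k-1)2^m$.

**Theorem 4.2.** *Assume (N) and (B). Let $(e_m)$ be a nonnegative sequence and let $C_*,b>0$. Suppose that some estimators $h_n^*$ satisfy*
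$$\mathbb E\|h^*_n-h\|^2\le\inf_m\Big\{(1+e_m)\|h-h_m\|^2+C_*\frac{D_m^3}n\Big\}+\frac{(\ln n)^b}n \tag{10}$$
*for all large $n$ and all laws with $1\le h\le2$ on $A$. Then*
$$\liminf_{m\to\infty}\frac{e_mD_m}{\ln D_m}\ge\frac c{C_*},$$
*where $c>0$ depends only on $c_0$.*

So the factor in (3) has the best possible order, even if a polylogarithmic remainder is allowed. The proof applies the constrained risk argument of Brown and Low (1996) to a narrow peak at the endpoint.

### 4.3. Exact minimax risk

For a law $P$ of $X$, define
$$s(x)=\frac{x^2f_Y(x)}{\bar F(x)^2},\qquad\sigma^2(P)=\int_0^1s(x)\,dx .$$
For an integer $\beta\ge1$, $L>0$ and $R\ge3$, let $\mathcal S(\beta,L,R)$ be the set of $P\in\mathcal P(R)$ such that $h^{(\beta-1)}$ is absolutely continuous on $A$, $\|h^{(\beta)}\|^2\le L$ and $\sigma^2(P)\ge1/R$. Put
$$\rho_n(P)=\frac13\big((2\beta+3)L\big)^{\frac3{2\beta+3}}\Big(\frac{\beta\,\sigma^2(P)}{\pi(\beta+3)\,n}\Big)^{\frac{2\beta}{2\beta+3}} .$$

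We aggregate Pinsker filters on a small part of the sample, as Rigollet and Tsybakov (2007) do for densities. Polynomials take care of the endpoints, as in Eubank and Speckman (1990). The next lemma allows us to do both within Theorem 4.1.

**Lemma 4.1.** *For each integer $q\ge1$ there is $B_q<\infty$ such that, for every $K\ge1$, $\|w'\|\le B_qK\|w\|$ whenever $w$ is the sum of a polynomial of degree less than $q$ and a linear combination of $\varphi_1,\dots,\varphi_K$.*

For large $n$, let $q=q_n$ be the largest integer with $q\vee B_q\le\ln n$, so that $q_n\to\infty$. Let $n'=\lfloor n/\ln n\rfloor$. From the first $n-n'$ observations, compute the coefficients (7) with $n_0=n'$ and $n_1=n-2n'$, and call them $\check\theta_j$. For integers $1\le K\le n$ and $1\le d\le q$, set
$$S_{K,d}=\Big\{p+\sum_{j\le K}\Big(1-\Big(\frac{\omega_j}{\pi K}\Big)^d\Big)\big(\check\theta_j-\langle p,\varphi_j\rangle\big)\varphi_j\ :\ p\text{ a polynomial of degree}<q\Big\}.$$
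Order these affine spaces lexicographically, and take $D=q$, $\Lambda=K\ln n$ and $\varepsilon=1/\ln n$. The rank of $(K,d)$ is at most $qK$, so (M1) holds. Lemma 4.1 gives (M2). Let $\widehat h^\sharp$ be the estimator (8) for this collection, computed from the last $n'$ observations. It does not depend on $(\beta,L,R)$.

**Theorem 4.3.** *For every integer $\beta\ge1$, every $L>0$ and every $R\ge3$,*
$$\lim_{n\to\infty}\ \sup_{P\in\mathcal S(\beta,L,R)}\frac{\mathbb E_P\|\widehat h^\sharp-h\|^2}{\rho_n(P)}=\lim_{n\to\infty}\ \inf_{h^*}\sup_{P\in\mathcal S(\beta,L,R)}\frac{\mathbb E_P\|h^*-h\|^2}{\rho_n(P)}=1,$$
*where the infimum is over all estimators.*

The lower bound is proved in a local form, (20) below, around every law whose hazard rate is continuous and positive on $A$.

## 5. Proofs

In Sections 5.1–5.3 and in the proofs of Lemmas 5.2 and 5.3, $c$ denotes positive numerical constants, and $C$ denotes constants depending only on $R$ and $\kappa$.

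### 5.1. Preliminary remarks

*About the bases.* For absolutely continuous $w$, integration by parts gives
$$\omega_j\langle w,\varphi_j\rangle=w(1)\psi_j(1)-\langle w',\psi_j\rangle,\qquad\psi_j(1)=\sqrt2(-1)^{j-1}. \tag{11}$$
Let $\Pi_k$ and $Q_k$ be the orthogonal projections on the spans of $(\varphi_j)_{j\le M_k}$ and $(\psi_j)_{j\le M_k}$. Put $\delta_k=\sqrt{\varepsilon_k}/4\le1/4$.

**Lemma 5.1.** *If $\|w'\|\le\Lambda_k\|w\|$, then $w(1)^2\le3\Lambda_k\|w\|^2$ and $\|w-\Pi_kw\|\le\delta_k\|w\|$.*

*Proof.* First, $w(1)^2=\int_0^1(xw^2)'\le\|w\|^2+2\|w\|\|w'\|$. Next, use (11), Bessel's inequality and $\sum_{j>M}\omega_j^{-2}\le1/(\pi^2M)$. Since $\Lambda_k/M_k\le\delta_k^2$, they give
$$\|w-\Pi_kw\|\le\frac1\pi\Big(\sqrt{\frac{6\Lambda_k}{M_k}}+\frac{\Lambda_k}{M_k}\Big)\|w\|\le\frac{\sqrt6+1/4}\pi\,\delta_k\|w\|\le\delta_k\|w\|.\qquad\square$$

*About the coefficients.* Define
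$$r=\frac{\bar F}{\widetilde F}-1-\ln\frac{\bar F}{\widetilde F},\qquad\nu(u)=\frac1{n_1}\sum_{i>n_0}\mathcal T(u/\widetilde F)(Y_i)-\langle u,\bar F/\widetilde F\rangle .$$
By (6), $\nu$ is centred conditionally on the pilot. Since $H=1-\ln\widetilde F-\bar F/\widetilde F+r$,
$$\widehat\theta_j-\theta_j=-\omega_j\{\nu(\psi_j)+\langle r,\psi_j\rangle\}. \tag{12}$$

**Lemma 5.2.** *For every law in $\mathcal P(R)$ and every $n_0\ge1$,*
$$\mathbb E\|1/\widetilde F-1/\bar F\|_\infty^2\le Cn_0^{-2/5},\qquad\mathbb E[\widetilde F_0^{-2}]\le C,\qquad\mathbb E\big(\|r\|^2-n_0^{-1}\big)_+\le Cn_0^{-2}.$$

*About the contrasts.* Put $\xi_k(w)=\sum_{j\le M_k}\langle w,\varphi_j\rangle(\widehat\theta_j-\theta_j)$. Then
$$\gamma_k(t)=\|\Pi_k(t-h)\|^2-2\xi_k(t)+\text{a term independent of }t. \tag{13}$$
For $l,m\in\mathcal M_n$, let
$$\zeta_{lm}=\sup_{w\in V_{lm},\ \|w\|\le1}|\xi_{l\vee m}(w)|,\qquad\Xi_m=\max_{l\in\mathcal M_n}\big(4\zeta_{lm}^2-\mathrm{pen}(l\vee m)\big)_+ .$$

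**Lemma 5.3.** *There is a numerical constant $\kappa_0$ such that $\mathbb E[\Xi_m]\le C/n$ for all $\kappa\ge\kappa_0$, all $m\in\mathcal M_n$ and all laws in $\mathcal P(R)$.*

Lemmas 5.2, 5.3 and 4.1 are proved in Section 5.6.

### 5.2. Proof of Proposition 3.1

Let $w=\widehat h_m-h_m\in V_{mm}$. By (13), the normal equation in the direction $w$ reads $\langle\Pi_m(\widehat h_m-h),w\rangle=\xi_m(w)$. Since $h-h_m$ is orthogonal to $w$, this becomes
$$\|\Pi_mw\|^2=\xi_m(w)-\langle h-h_m,w-\Pi_mw\rangle .$$
Lemma 5.1 then gives $(1-\delta_m^2)\|w\|\le\zeta_{mm}+\delta_m\|h-h_m\|$. As $2(16/15)^2\le3$,
$$\|\widehat h_m-h\|^2=\|h-h_m\|^2+\|w\|^2\le\Big(1+\frac{3\varepsilon_m}{16}\Big)\|h-h_m\|^2+3\zeta_{mm}^2. \tag{14}$$
Finally $4\zeta_{mm}^2\le\mathrm{pen}(m)+\Xi_m$, and we apply Lemmas 5.2 and 5.3 with $\kappa=\kappa_0$. $\square$

### 5.3. Proof of Theorem 4.1

*The value of the program.* The array $\Delta_{lm}+\mathrm{pen}(l)-\mathrm{pen}(m)$ is antisymmetric, and
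$$\tfrac12\sum_{l,m}\mu_l\mu_m\|\widehat h_l-\widehat h_m\|^2=\sum_l\mu_l\|\widehat h_l-\widehat h_\mu\|^2 .$$
Hence $\sum_m\mu_m\Gamma(\mu,m)=0$ for every $\mu$. The function $(\mu,\mu')\mapsto\sum_m\mu'_m\Gamma(\mu,m)$ is continuous on a product of simplices, convex in $\mu$ and linear in $\mu'$. By the minimax theorem,
$$\max_m\Gamma(\widehat\mu,m)=\max_{\mu'}\min_\mu\sum_m\mu'_m\Gamma(\mu,m)\le0. \tag{15}$$

*Comparison of two estimators.* Write $\ell_m=\|\widehat h_m-h\|^2$. Fix $l,m\in\mathcal M_n$, and let $k=l\vee m$ and $w=\widehat h_l-\widehat h_m\in V_{lm}$. By (13) and Lemma 5.1,
$$\begin{aligned}\ell_l-\ell_m&=\Delta_{lm}+2\xi_k(w)+\|w-\Pi_kw\|^2+2\langle w-\Pi_kw,\widehat h_m-h\rangle\\&\le\Delta_{lm}+\big(4\zeta_{lm}^2+\tfrac14\|w\|^2\big)+\tfrac1{16}\|w\|^2+\big(\tfrac18\|w\|^2+8\delta_k^2\ell_m\big).\end{aligned}$$
Since $8\delta_k^2\le\varepsilon_m/2$,
$$\ell_l\le(1+\varepsilon_m/2)\ell_m+\Delta_{lm}+\tfrac12\|\widehat h_l-\widehat h_m\|^2+4\zeta_{lm}^2. \tag{16}$$

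*Conclusion.* Insert (16) in the identity $\|\widehat h-h\|^2=\sum_l\widehat\mu_l(\ell_l-\|\widehat h_l-\widehat h\|^2)$. Using (15) and $\mathrm{pen}(l\vee m)\le\mathrm{pen}(l)+\mathrm{pen}(m)$, we get
$$\begin{aligned}\|\widehat h-h\|^2&\le(1+\varepsilon_m/2)\ell_m+\Gamma(\widehat\mu,m)+\mathrm{pen}(m)+\sum_l\widehat\mu_l\big(4\zeta_{lm}^2-\mathrm{pen}(l)\big)\\&\le(1+\varepsilon_m/2)\ell_m+2\,\mathrm{pen}(m)+\Xi_m .\end{aligned}$$
Now apply (14), and note that $(1+\varepsilon/2)(1+3\varepsilon/16)\le1+\varepsilon$ for $0\le\varepsilon\le1$. This yields
$$\|\widehat h-h\|^2\le(1+\varepsilon_m)\|h-h_m\|^2+4\,\mathrm{pen}(m)+3\,\Xi_m .$$
Lemmas 5.2 and 5.3 give (9).

Under (N), (4) and (9) give the bound in (3) for each $m\in\mathcal M_n$. Moreover the risk is always at most $2R^2+C$: use (9) if $\mathcal M_n\ne\emptyset$, and $\widehat h=0$ otherwise. For $m\notin\mathcal M_n$ we have $v_m>n$, so the risk is at most $(2R^2+C)v_m/n$. By (4), the bound holds for these $m$ too. $\square$

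### 5.4. Proof of Theorem 4.2

*Two laws.* Let $P_0$ be the standard exponential law, whose hazard rate is $1$. For $\gamma,\delta\in(0,1/2]$, let $P_1$ have hazard rate
$$1+\gamma\mathbf 1_{[1-\delta,1]}-\gamma\mathbf 1_{(1,1+\delta]}$$
on $\mathbb R_+$. On $A$ this is $1+u$, where $u=\gamma\mathbf 1_{[1-\delta,1]}$.

The two survival functions agree outside $[1-\delta,1+\delta]$ and differ by at most $\gamma\delta$. By (5), the corresponding densities $f_0,f_1$ of $Y$ satisfy
$$|f_1-f_0|(y)\le2\gamma\delta\,\mathbf 1_{|y-1|\le\delta}+8\gamma\delta^2\,\mathbf 1_{y\le3/2}.$$
On $(0,3/2]$ we have $f_0\ge f_0(3/2)>0$. Hence $\int(f_1-f_0)^2/f_0\le c_1\gamma^2\delta^3$ for a numerical constant $c_1$. Under $P_0$, the likelihood ratio of the sample therefore has second moment at most $\exp(c_1n\gamma^2\delta^3)$.

*Choice of parameters.* Put $c_2=c_0^2/4$ and $\tau=c_2/(4c_1C_*)$. For large $m$, write $D=D_m$ and take
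$$n=D^6,\qquad\delta=\frac{\tau\ln D}{D^2},\qquad\gamma^2=\frac{\ln D}{c_1n\delta^3}=\frac1{c_1\tau^3\ln^2D}.$$
Then $\gamma\to0$ and $\delta D\to0$ as $m\to\infty$. The second moment above is at most $D$, and
$$n\|u\|^2=n\gamma^2\delta=\frac{D^4}{c_1\tau^2\ln D}. \tag{17}$$

*Lower bound on the risk at $P_1$.* Since $1\in S_1$, (10) gives $\mathbb E_0\|h_n^*-1\|^2=O((\ln D)^b/n)$. By the Cauchy–Schwarz inequality,
$$\mathbb E_1\|h_n^*-1\|=O\big((D(\ln D)^b/n)^{1/2}\big).$$
With (17), this implies
$$n\,\mathbb E_1\|h_n^*-1-u\|^2\ge n\|u\|^2-2n\|u\|\,\mathbb E_1\|h^*_n-1\|=n\|u\|^2-o(D^3). \tag{18}$$

*The oracle at $P_1$.* For large $m$, we have $t_m\ge c_0\sqrt D-\Phi D\sqrt\delta\ge c_0\sqrt D/2$ on $[1-\delta,1]$. The squared distance from $1+u$ to $S_m$ is thus at most
$$\|u\|^2-\langle u,t_m\rangle^2\le(1-c_2\delta D)\|u\|^2 .$$
Suppose that $e_m\le c_2\delta D/2$. By (17), $\frac12c_2\delta D\,n\|u\|^2=2C_*D^3$, so (10) gives
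$$n\,\mathbb E_1\|h_n^*-1-u\|^2\le n\|u\|^2-2C_*D^3+C_*D^3+(\ln n)^b .$$
This contradicts (18) when $m$ is large. Hence, for all large $m$,
$$\frac{e_mD_m}{\ln D_m}>\frac{c_2\tau}2=\frac{c_2^2}{8c_1C_*}.\qquad\square$$

### 5.5. Proof of Theorem 4.3

Define $W=W_n(P)$ by $W^{2\beta+3}=\pi nL(\beta+3)(2\beta+3)/(\beta\sigma^2)$, where $\sigma^2=\sigma^2(P)$. The integrals over $[0,1]$ of $z^{\beta+2}(1-z^\beta)$, $z^2(1-z^\beta)$ and $z^2(1-z^\beta)^2$ are, respectively,
$$I_1=\frac\beta{(\beta+3)(2\beta+3)},\qquad I_2=\frac\beta{3(\beta+3)},\qquad I_3=\frac{2\beta^2}{3(\beta+3)(2\beta+3)} .$$
Direct computation gives
$$L=\frac{\sigma^2W^{2\beta+3}}{\pi n}I_1,\qquad\rho_n(P)=\frac{\sigma^2W^3}{\pi n}I_2=LW^{-2\beta}+\frac{\sigma^2W^3}{\pi n}I_3. \tag{19}$$
It suffices to show that the upper limit for $\widehat h^\sharp$ is at most $1$, and that the lower limit of the minimax ratio is at least $1$.

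**Upper bound.** All estimates in this part are uniform over $\mathcal S(\beta,L,R)$. Let $K=\lceil W/\pi\rceil$. Since $1/R\le\sigma^2\le e^R$, we have $K\asymp n^{1/(2\beta+3)}$ and $\rho_n\asymp K^3/n$. For large $n$, $\beta\le q$, and the model $S_{K,\beta}$ has $v\le3K^2\ln^4n\le n'$.

The constant in (9) does not depend on the collection. We may therefore apply (9) conditionally on the first $n-n'$ observations, and obtain
$$\mathbb E\|\widehat h^\sharp-h\|^2\le\Big(1+\frac1{\ln n}\Big)\mathbb E\inf_{t\in S_{K,\beta}}\|t-h\|^2+O\Big(\frac{K^2\ln^5n}n\Big).$$
The last term is $o(\rho_n)$.

Choose a polynomial $p$ of degree less than $\beta$ such that, for $0\le i<\beta$, $(h-p)^{(i)}$ vanishes at $1$ if $i$ is even and at $0$ if $i$ is odd. These conditions form an invertible triangular system. Let $a_j=\langle h-p,\varphi_j\rangle$. Integrating by parts $\beta$ times produces no boundary term, so $\sum_j\omega_j^{2\beta}a_j^2=\|h^{(\beta)}\|^2\le L$.

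Let $t$ be the element of $S_{K,\beta}$ given by $p$, and let $\lambda_j=(1-(\omega_j/(\pi K))^\beta)_+$. By (12), applied to $\check\theta_j$,
$$t-h=-\sum_j\big\{(1-\lambda_j)a_j+\lambda_j\omega_j\nu(\psi_j)\big\}\varphi_j-\sum_{j\le K}\lambda_j\omega_j\langle r,\psi_j\rangle\varphi_j .$$
By Lemma 5.2, the mean squared norm of the second sum is at most $\pi^2K^2\mathbb E\|r\|^2=O(K^2/n')=o(\rho_n)$. That of the first sum is at most
$$LW^{-2\beta}+\frac1{n-2n'}\sum_{j\le K}\lambda_j^2\omega_j^2\,\mathbb E\big[\mathcal T(\psi_j/\widetilde F)(Y)^2\big],$$
where $Y$ is independent of the pilot.

By (6) and Lemma 5.2, replacing $\widetilde F$ by $\bar F$ changes the last expectation by $o(1)$, uniformly in $j$. The functions $1/\bar F$ and $s(x)=x(\bar F-\bar F_Y)(x)/\bar F(x)^2$ have supremum and total variation on $A$ bounded in terms of $R$. Integration by parts therefore gives
$$\sup_{y\le1}\Big|\int_0^y\psi_j/\bar F\Big|=O(1/j),\qquad\int_0^1s\psi_j^2=\sigma^2-\int_0^1s(x)\cos(2\omega_jx)\,dx=\sigma^2+O(1/j).$$
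So the expectation equals $\sigma^2+O(1/j)+o(1)$. Also $\sum_j\lambda_j^2\omega_j^2\sim W^3I_3/\pi$. By (19) and Minkowski's inequality, $\mathbb E\|t-h\|^2\le(1+o(1))\rho_n(P)$, as required.

**Lower bound.** Let $P_0$ have survival function $\bar F_*$, with $\bar F_*(1)>0$, and a hazard rate $h_*$ that is continuous and positive on $A$. For $0<\eta<\min_Ah_*$, let $\mathcal N_\eta$ be the set of laws with survival function $\bar F_*e^{-G}$, where $G$ is smooth, compactly supported in $(0,1)$, and satisfies $\|G'\|_\infty\le\eta$ and $\|G^{(\beta+1)}\|^2\le L$. Their hazard rates are $h_*+G'$. We shall prove that
$$\liminf_n\ \inf_{h^*}\sup_{P\in\mathcal N_\eta}\frac{\mathbb E_P\|h^*-h\|^2}{\rho_n(P_0)}\ge1. \tag{20}$$

This is enough. Take for $P_0$ the standard exponential law. Jensen's inequality gives $f_Y(x)\ge e^{-x}/(1+x)$, so $\sigma^2(P_0)>1/3$. By (5), $\sigma^2(P)\to\sigma^2(P_0)$ uniformly on $\mathcal N_\eta$ as $\eta\to0$. Hence $\mathcal N_\eta\subset\mathcal S(\beta,L,R)$ for small $\eta$, and we conclude by letting $\eta\to0$.

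To prove (20) we use independent priors on small cells, in the manner of Golubev (1991). From now on $s$, $\sigma^2$ and $W$ refer to $P_0$.

*Step 1: the perturbations.* Fix $\alpha\in(0,1/2)$. Fix a smooth function $g$, compactly supported in $(0,1)$, with $0\le g\le1$ and $\int g\ge1-\alpha$. For an integer $T$, put $\delta=\pi T/W$. Starting from $\alpha$, place in $[\alpha,1]$ as many consecutive cells $[x_i,x_i+\delta)$ as possible. For integers $j$ with $\alpha T\le j<T$, let $z_j=j/T$, and define on the $i$th cell
$$e_{ij}(x)=\sqrt{\frac2\delta}\cos\big(Wz_j(x-x_i)\big),\qquad b_{ij}(x)=\frac1{Wz_j}\sqrt{\frac2\delta}\,g\Big(\frac{x-x_i}\delta\Big)\sin\big(Wz_j(x-x_i)\big).$$
Both functions are zero elsewhere. The $e_{ij}$ are orthonormal, and
$$\|b_{ij}\|\le\frac1{Wz_j},\qquad\langle b_{ij}',e_{ij}\rangle=2\int_0^1g(x)\sin^2(\pi jx)\,dx\ge1-2\alpha. \tag{21}$$
By Leibniz's formula, $\|b_{ij}^{(\beta+1)}\|\le(1+O(1/j))(Wz_j)^\beta$, with a constant depending only on $g$ and $\beta$. We fix $T$, independently of $n$, so large that
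$$\|b_{ij}^{(\beta+1)}\|^2\le(1+\alpha)(Wz_j)^{2\beta},\qquad\frac1T\sum_jz_j^{\beta+2}(1-z_j^\beta)\le I_1,\qquad\frac1T\sum_jz_j^2(1-z_j^\beta)\ge\int_{2\alpha}^1z^2(1-z^\beta)\,dz .$$
Note that $\sum_is(x_i)\sim\frac W{\pi T}\int_\alpha^1s$ as $n\to\infty$.

*Step 2: the prior.* Take a smooth, symmetric, compactly supported density with variance $1$ and Fisher information at most $1+\alpha$. A rescaled smooth truncation of the Gaussian density will do. Let $Z_{ij}$ be independent with this density, and put
$$\sigma_{ij}^2=\frac{s(x_i)W^2z_j^2}n,\qquad\tau_{ij}^2=(1-\alpha)\sigma_{ij}^2(z_j^{-\beta}-1),\qquad\vartheta_{ij}=\tau_{ij}Z_{ij},\qquad G=\sum_{i,j}\vartheta_{ij}b_{ij}.$$
Since $\tau_{ij}^2=O(W^{-2\beta-1})$, we have $\|G'\|_\infty=O(W^{-\beta})$ on the support of the prior. For large $n$, $\bar F_\vartheta=\bar F_*e^{-G}$ is thus a survival function.

By Step 1 and (19), $\limsup_n\mathbb E\|G^{(\beta+1)}\|^2\le(1-\alpha^2)L$. Moreover, $\|G^{(\beta+1)}\|^2$ is a sum of $O(W)$ independent terms, one per cell, each bounded by $O(1/W)$. By Hoeffding's inequality, the prior mass outside $\mathcal N_\eta$ is exponentially small in $W$.

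Projecting an estimator on the ball $\{t:\|t-h_*\|\le\eta\}$ does not increase its loss at any of these laws, and makes that loss bounded. The minimax risk over $\mathcal N_\eta$ is therefore at least the Bayes risk minus $o(\rho_n(P_0))$.

*Step 3: the Fisher information.* Let $f_\vartheta$ be the density of $Y$. By (5), $f_\vartheta=f_0$ on $(1,\infty)$, and $f_\vartheta-f_0\to0$ on $(0,1]$, uniformly in $y$ and $\vartheta$. On $(0,1]$ we have $f_0\ge f_0(1)>0$ and
$$\frac{\partial f_\vartheta(y)}{\partial\vartheta_{ij}}=-\frac{\bar F_\vartheta(y)b_{ij}(y)}y+\int_y^1\frac{\bar F_\vartheta(x)b_{ij}(x)}{x^2}\,dx .$$
The integral is bounded by $\alpha^{-2}\sqrt\delta\,\|b_{ij}\|=o(\|b_{ij}\|)$. The function $s$ is continuous and positive on $[\alpha,1]$. So the Fisher information of the sample for $\vartheta_{ij}$ is at most
$$(1+o(1))\frac{n\|b_{ij}\|^2}{s(x_i)}\le\frac{1+\alpha}{\sigma_{ij}^2}$$
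for large $n$, uniformly in $i$, $j$ and $\vartheta$.

*Step 4: the Bayes risk.* We use the van Trees inequality (Gill and Levit, 1995). In a smooth one-parameter family with a smooth compactly supported prior, it bounds the quadratic Bayes risk for an affine function of the parameter, with slope $a$, from below by $a^2/(\mathbb E\mathcal I+\mathcal I_0)$. Here $\mathcal I$ and $\mathcal I_0$ are the Fisher informations of the sample and of the prior.

Apply it to $\langle h_*+G',e_{ij}\rangle$ as a function of $\vartheta_{ij}$, conditionally on the other coordinates. By (21) and Bessel's inequality, the Bayes risk for $h$ is at least
$$\sum_{i,j}\frac{(1-2\alpha)^2}{(1+\alpha)(\sigma_{ij}^{-2}+\tau_{ij}^{-2})}\ge c_\alpha\sum_{i,j}\sigma_{ij}^2(1-z_j^\beta)\ge(c_\alpha+o(1))\frac{W^3}{\pi n}\Big(\int_\alpha^1s\Big)\int_{2\alpha}^1z^2(1-z^\beta)\,dz,$$
where $c_\alpha=(1-2\alpha)^2(1-\alpha)/(1+\alpha)$. Divide by $\rho_n(P_0)$ and use (19). Letting $n\to\infty$ and then $\alpha\to0$ proves (20). $\square$

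### 5.6. Proofs of the technical lemmas

#### 5.6.1. Proof of Lemma 5.2

By (6), the variables $J\mathcal T\mathbf 1_I(Y_i)$ lie in $[0,2J]$, have mean $s_I=J\int_I\bar F$, and have variance at most $4J$. Let $\Omega=\{\max_I|\widehat s_I-s_I|\le n_0^{-2/7}\}$. Bernstein's inequality gives
$$\mathbb P(\Omega^c)\le2J\exp(-cn_0^{1/35}).$$

Since $f_X\le h$, on $\Omega$ we have, for $x\in I$,
$$|\widetilde F(x)-\bar F(x)|\le2n_0^{-2/7}+\Big(\frac1J\int_Ih^2\Big)^{1/2}.$$
Hence, on $\Omega$,
$$\|\widetilde F-\bar F\|_\infty\le Cn_0^{-1/5},\qquad\int_0^1(\widetilde F-\bar F)^4\le c\big(n_0^{-8/7}+R^4J^{-3}\big)\le Cn_0^{-8/7}.$$
If $n_0$ exceeds a threshold depending only on $R$, it follows that on $\Omega$ we have $\widetilde F\ge e^{-R}/2$ and $0\le r\le C(\widetilde F-\bar F)^2$. Therefore $\|r\|^2\le1/n_0$ and $\|1/\widetilde F-1/\bar F\|_\infty\le Cn_0^{-1/5}$ on $\Omega$.

In all cases $1/\widetilde F\le n_0$ and $0\le r\le n_0+R$. These bounds take care of $\Omega^c$ and of the values of $n_0$ below the threshold. This proves the first and third inequalities. The second follows from the first and $\bar F\ge e^{-R}$. $\square$

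#### 5.6.2. Proof of Lemma 5.3

We use Talagrand's inequality in the form of Bousquet (2002). Let $\chi$ be the supremum of the empirical means of $N$ i.i.d. observations over a separable class of centred functions, bounded in absolute value by $b$ and with variance at most $\mathsf v$. Then, with probability at least $1-e^{-x}$,
$$\chi\le\mathbb E\chi+\sqrt{2x(\mathsf v+2b\,\mathbb E\chi)/N}+bx/(3N).$$
In particular, on this event, $\chi^2\le c\{\mathbb E\chi^2+\mathsf vx/N+b^2x^2/N^2\}$.

Fix $l,m\in\mathcal M_n$ and let $k=l\vee m$. We drop the index $k$ from $D,\Lambda,\varepsilon,M,v$ and $Q$. Put $u_0=\sum_{j\le M}\psi_j(1)\psi_j$, so that $\|u_0\|^2=2M$. By (11) and (12),
$$\xi_k(w)=\nu(u)+\langle r,u\rangle,\qquad\text{where }u=Qw'-w(1)u_0 .$$
Let $\chi_1$ and $\chi_2$ be the suprema of $|\nu|$ over the unit balls of $\{Qw':w\in V_{lm}\}$ and of $\mathbb Ru_0$. These spaces have dimensions $d_1\le2D+1$ and $d_2=1$. Using (M2), Lemma 5.1 and $M\le17\Lambda/\varepsilon$, we get
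$$\zeta_{lm}^2\le c\,\big(Z_l+v\|r\|^2\big),\qquad Z_l=\Lambda^2\chi_1^2+\frac{\Lambda^2}\varepsilon\chi_2^2. \tag{22}$$
Thus the large factor $1/\varepsilon$ multiplies only a one-dimensional supremum.

Work conditionally on the pilot. A function in either unit ball is bounded by $\sqrt{2M}$. By (6), we may take $\mathsf v=4\widetilde F_0^{-2}$ and $b=4\sqrt{2M}/\widetilde F_0$. Expanding in an orthonormal basis gives $\mathbb E[\chi_i^2\mid\widetilde F]\le4d_i/(n_1\widetilde F_0^2)$. So, with conditional probability at least $1-2e^{-x}$,
$$\chi_i^2\le\frac c{n\widetilde F_0^2}\Big(d_i+x+\frac{Mx^2}n\Big),\qquad i=1,2 .$$
Take $x=6\ln\Lambda+y$ with $y\ge0$. Since $\ln\Lambda\ge1$ and $M\ln\Lambda\le17v\le17n$, we have $x+Mx^2/n\le c(1+y^2)\ln\Lambda$. Hence, for a numerical constant $c'$,
$$\mathbb P\Big(Z_l>(1+y^2)\frac{c'v}{n\widetilde F_0^2}\ \Big|\ \widetilde F\Big)\le2\Lambda^{-6}e^{-y}.$$
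By (M1), $v\le\Lambda^3(1+\ln\Lambda)\le\Lambda^4$ and $\Lambda\ge l$. Integrating the tail bound and using Lemma 5.2,
$$\mathbb E\Big(Z_l-\frac{c'v}{n\widetilde F_0^2}\Big)_+\le\frac{4c'v}{n\Lambda^6}\,\mathbb E[\widetilde F_0^{-2}]\le\frac C{nl^2}. \tag{23}$$

Finally, since $n_0\ge n/3$, $\widetilde F_0\le1$ and $v\le n$,
$$v\|r\|^2\le\frac{3v}{n\widetilde F_0^2}+n\big(\|r\|^2-n_0^{-1}\big)_+ .$$
The last term does not depend on $l$, and its expectation is at most $C/n$ by Lemma 5.2. Take $\kappa_0=4c(c'+3)$, with $c$ as in (22). Summing (23) over $l$ gives $\mathbb E[\Xi_m]\le C/n$. $\square$

#### 5.6.3. Proof of Lemma 4.1

Here $c_q$ and $C_q$ denote positive constants depending only on $q$. Let $p$ be the polynomial part of $w$, so that $w(1)=p(1)$. Put $y_j=(-1)^{j-1}/\omega_j$. Two integrations by parts give
$$\langle p,\varphi_j\rangle=\sqrt2\,p(1)y_j-\sqrt2\,p'(0)y_j^2-y_j^2\langle p'',\varphi_j\rangle .$$
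By iteration, there is a polynomial $\Psi$ of degree less than $q$ such that
$$\Psi(0)=w(1),\qquad\langle w,\varphi_j\rangle=\sqrt2\,y_j\Psi(Ky_j)\quad\text{for }j>K .$$
Let $N$ be the Euclidean norm of its coefficients.

Fix $i\in\{1,\dots,K\}$ and consider the indices $j=K+i+2Kl$, $0\le l<q$. For these indices, $Ky_j=\pm1/(\pi(\tau+2l))$, with a common sign and $\tau=(K+i-\frac12)/K\in[1,2]$. These $q$ points are distinct and nonzero. By compactness of $[1,2]$ and of the unit sphere of coefficients,
$$\sum_{l<q}(Ky_j)^2\Psi(Ky_j)^2\ge c_qN^2 .$$
The index sets for different $i$ are disjoint. Summing over $i$ gives $\|w\|^2\ge2c_qN^2/K$, and hence
$$w(1)^2\le N^2\le C_qK\|w\|^2 .$$

By (11), $\sum_{j\le K}\langle w',\psi_j\rangle^2\le4Kw(1)^2+2\pi^2K^2\|w\|^2\le C_qK^2\|w\|^2$. For $j>K$ we have $|Ky_j|\le1$, and (11) gives
$$|\langle w',\psi_j\rangle|=\sqrt2\,|\Psi(0)-\Psi(Ky_j)|\le C_qNK/\omega_j .$$
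The squares of these terms sum to at most $C_qN^2K\le C_qK^2\|w\|^2$. Parseval's identity ends the proof. $\square$
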